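# Separate Variational Bounds Can Learn the Wrong Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The partially importance weighted auto-encoder (PIWAE) trains its generative network on a tight variational bound and its inference network on a looser one. We prove that this gives up the basic guarantees of variational learning, even with exact gradients. In linear Gaussian models with unknown variance, every single importance weighted bound recovers the maximum likelihood estimate exactly. PIWAE with factorized proposals is inconsistent whenever the posterior does not factorize. If the log weights are widely dispersed, tightening the generative bound makes the generative model worse. With $d$ latent variables, the worst-case loss is $(1/2-o(1))d$ nats per observation. For deep tanh networks with a learned prior mean and a generic base density, we show that training on two different bounds has no fixed point at all, provided the generative bound is not the single-sample one. In both settings, a prescribed generative model can be turned into a fixed point by a relabelling of the latent variables that leaves the solutions of single-bound training unchanged. We identify the term responsible and give a corrected gradient.

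## 1 Introduction

A variational auto-encoder (VAE) learns a generative network and an inference network by maximizing one lower bound on the log likelihood (Kingma & Welling, 2014; Rezende et al., 2014). The importance weighted auto-encoder (IWAE) tightens the bound with $K$ particles (Burda et al., 2016). Rainforth et al. (2018) showed that raising $K$ improves the signal-to-noise ratio of the generative gradient and degrades that of the inference gradient. They concluded that the two networks may need different targets. Their PIWAE gives $K$ particles to the generative network and $L<K$ to the inference network, and they singled out such separate targets as a direction for future work.

We ask what this scheme learns once gradient noise is removed. One would expect a model at least as good as that of the looser bound, improving as $K$ grows. Both expectations are false.

- **Tighter can be worse for the generative network.** In a class of models where both bounds individually give exact maximum likelihood, their combination is always biased. We determine the worst-case loss to leading order, and it persists for subexponentially many particles (Theorem 1).
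- **Small gaps give no protection.** The solution depends on the units in which the latent variable is measured, and can be moved arbitrarily by changing them (Theorem 2).
- **Deep models may have no solution to converge to.** For networks of any size with a learned prior mean, fixed points generically do not exist (Theorem 3).

The three results have one cause. An inference network that is optimal for one bound is not optimal for the other. The generative network then gains by moving its posterior relative to the proposal, whether or not this explains the data better.

## 2 Background and Notation

Let $x_1,\dots,x_N$ be the data, $p_\theta(x,z)$ the model with $z\in\mathbb R^d$, and $q_\phi(z|x)$ the proposal. For a given data point, write $w=p_\theta(x,z)/q_\phi(z|x)$ and $f=\log w$. Independent draws have weights $w_k$ and normalized weights $\tilde w_k$. The bounds

$$\mathcal L_K(\theta,\phi)=\frac1N\sum_{n}\mathbb E\Big[\log\frac1K\sum_{k=1}^K w_k\Big]$$

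increase with $K$ and are at most $\mathcal L_\infty(\theta)=\frac1N\sum_n\log p_\theta(x_n)$. The expected PIWAE update is

$$\dot\theta=\nabla_\theta\mathcal L_K,\qquad \dot\phi=\gamma\,\nabla_\phi\mathcal L_L, \tag{1}$$

where $\gamma>0$ is the ratio of learning rates. A *fixed point* is a zero of this field. The case $K=L$ is IWAE.

We also allow mixtures $\mathcal L_\pi=\sum_J\pi_J\mathcal L_J$, where $\pi$ is a finitely supported probability vector. These include the multiply and combination importance weighted targets (MIWAE and CIWAE) of Rainforth et al. (2018).

For $y\in\mathbb R$, let $u_J(y)=e^y/(e^y+w_2+\dots+w_J)$, and define

$$\varrho_J(y)=J\,\mathbb E[u_J(y)],\qquad H_J(y)=J\,\mathbb E[u_J(y)^2]=\varrho_J(y)-\varrho_J'(y).$$

For one data point and a reparameterized sample $z$,

$$\partial_\theta\mathcal L_J=\mathbb E_q[\varrho_J(f)\,\partial_\theta\log p_\theta(x,z)],\qquad
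\partial_\phi\mathcal L_J=\mathbb E_q[H_J(f)\,\nabla_zf\cdot\partial_\phi z]. \tag{2}$$

The first identity is direct differentiation. The second is the doubly reparameterized gradient of Tucker et al. (2019).

Later theory has mostly concerned gradient noise (Tucker et al., 2019; Daudel & Roueff, 2024; Daudel et al., 2026) or the maximizer of a single bound (Chérief-Abdellatif et al., 2025). Separate targets also appear in the alternating bounds of Le et al. (2018) and in reweighted wake-sleep (Bornschein & Bengio, 2015). For the latter, Tucker et al. (2019) warn that the lack of a joint objective could cause instability, while Le et al. (2019) report no empirical evidence of a problem.

The closest statistical precedent is Turner & Sahani (2011). They showed that variational bias depends on how the gap varies with the parameters, and not only on its size. The bias we find has a different source: in Theorem 1, neither gap varies with the parameter once the proposal is trained.

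Identities that follow from symmetries of a loss are well known (e.g. Tanaka & Kunin, 2021). So is the tendency of non-gradient systems to drift along symmetry orbits (Field, 1980; Fruchart et al., 2021). These ideas motivate Theorem 3.

## 3 Assessing the Learned Generative Model

Let $g_t$ be a one-parameter group of maps of the latent space, such as the dilations $z\mapsto e^tz$ or the shifts of one coordinate. Suppose it acts smoothly on the inference parameters, so that $q_{t\cdot\phi}$ is the image of $q_\phi$ under $g_t$. We call

$$F_K(\theta,\phi)=\frac{d}{dt}\Big|_{t=0}\mathcal L_K(\theta,t\cdot\phi) \tag{3}$$

the *force*. It vanishes when $\phi$ is stationary for $\mathcal L_K$. It need not vanish when $\phi$ is stationary for $\mathcal L_L$.

Consider a linear Gaussian model with $x\in\mathbb R^D$ and unknown variance $\theta=v>0$:

$$z\sim\mathcal N(0,v\Sigma),\qquad x|z\sim\mathcal N(Wz,v\Psi). \tag{4}$$

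Here $W$ and the positive definite matrices $\Sigma,\Psi$ are fixed. The posterior is $\mathcal N(m_n^*,v\Lambda^{-1})$, where $\Lambda=\Sigma^{-1}+W^\top\Psi^{-1}W$ and $m_n^*$ does not depend on $v$. With $C=W\Sigma W^\top+\Psi$, the maximum likelihood estimate is

$$\hat v=\frac1{ND}\sum_nx_n^\top C^{-1}x_n,$$

which we assume is positive. Each data point has its own proposal $\mathcal N(m_n,S_n)$ with $S_n$ diagonal, so there is no amortization error.

Write $F_K(\bar S)$ for the dilation force on one data point at the proposal $\mathcal N(m_n^*,v\bar S)$. It depends on neither $v$ nor the data.

**Theorem 1.** *Suppose $\Lambda$ is not diagonal and $1\le L\le K$. There is a nonempty set $\mathcal S$ of diagonal matrices, depending only on $\Lambda$ and $L$, such that the fixed points of (1) are exactly*

$$m_n=m_n^*,\qquad S_n=v\bar S_n,\qquad v=\frac{\hat v}{1+F/D},$$

*where $\bar S_n\in\mathcal S$ and $F=\frac1N\sum_nF_K(\bar S_n)$. The loss in log likelihood is*

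$$\mathcal L_\infty(\hat v)-\mathcal L_\infty(v)=\tfrac12\big[F-D\log(1+F/D)\big]. \tag{5}$$

*For every $\bar S\in\mathcal S$, the force $F_K=F_K(\bar S)$ has the following properties.*

*(a) $F_L=0$, and $0<F_K<d$ for every $K>L$.*

*(b) For each $K_0$ there are $c,\sigma_0>0$, depending only on $K_0$, such that*

$$F_{K+1}-F_K\ge c\,\sigma\qquad\text{for }L\le K<K_0$$

*whenever the standard deviation $\sigma$ of $\log w$ is at least $\sigma_0$.*

*(c) Take $D=1$, $\Sigma=I$, $W=(1,\dots,1)$ and $\Psi=1/d$. Let $\mu_J=\mathbb E\min_{k\le J}\zeta_k^2$ for independent standard normals $\zeta_k$. Then*

$$\Big|F_K-d\Big(1-\frac{\mu_K}{\mu_L}\Big)\Big|\le4\sqrt{d\log K}+4\log K+\frac2{\mu_L}.$$

The proof is in Appendix A. To see the mechanism, consider the energy $\mathcal E=(z-m^*)^\top\Lambda(z-m^*)/v$. The generative gradient is exact when the importance weighted mean of $\mathcal E$ equals its posterior value $d$. A proposal trained with $L$ particles chooses its width so that this holds with $L$ particles. With $K>L$ particles and the same width, the weights select samples too close to the mode. The generative network reads this as evidence of a smaller variance.

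Part (a) says that the VAE and every IWAE return $\hat v$, while PIWAE never does. With a common $\bar S$, the ratio $v/\hat v$ does not depend on $N$, so PIWAE is inconsistent. Part (b) says that when the weights are dispersed, each additional particle up to $K_0$ lowers the likelihood of the learned model.

Part (c) gives the size of the effect. Already for $L=1$ and $K=2$, where $\mu_2=1-2/\pi$, the loss is $(1/\pi+o(1))d$ nats on a scalar observation. For fixed $L$, with $K\to\infty$ and $\log K=o(d)$, the learned variance is too small by a factor $(1+o(1))d$ and the loss is $(1/2-o(1))d$. This is sharp, because (a) and (5) bound the loss by $d/2$ in every model (4). For a fixed model $F_K\to0$ as $K\to\infty$, but by (c) this can require exponentially many particles.

### 3.1 Dependence on the Latent Coordinates

Given a smooth function $\lambda(\theta)$, we *relabel* the model by calling $g_{\lambda(\theta)}z$ the latent variable. Passing between centered and non-centered parameterizations is an example (Papaspiliopoulos et al., 2007). Relabelling leaves $p_\theta(x)$ unchanged. Each bound becomes $\mathcal L_J(\theta,\psi)$ with $\psi=(-\lambda(\theta))\cdot\phi$, so the generative update becomes

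$$\dot\theta=\nabla_\theta\mathcal L_K(\theta,\psi)-F_K(\theta,\psi)\,\nabla\lambda(\theta). \tag{6}$$

With one target, the force vanishes at stationary proposals, and the fixed values of $\theta$ do not depend on $\lambda$. With two targets they are arbitrary.

**Theorem 2.** *Assume the bounds are twice continuously differentiable. Let $\theta^\dagger$ be any parameter, let $\phi^\dagger$ be stationary for $\mathcal L_L(\theta^\dagger,\cdot)$, and suppose $F=F_K(\theta^\dagger,\phi^\dagger)\ne0$. Then some quadratic $\lambda$ makes $(\theta^\dagger,\phi^\dagger)$ a fixed point of the relabelled model. If $\nabla_\phi^2\mathcal L_L$ is negative definite there, then for any given $\gamma$ this fixed point can be made asymptotically stable. The same holds for mixture targets.*

*Proof.* Put

$$\lambda(\theta)=\frac1F\Big[\nabla_\theta\mathcal L_K(\theta^\dagger,\phi^\dagger)\cdot(\theta-\theta^\dagger)+\frac R2|\theta-\theta^\dagger|^2\Big].$$

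Since $\lambda(\theta^\dagger)=0$, the proposal is still stationary, and (6) vanishes. The constant $R$ enters the Jacobian of the field only by adding $-RI$ to the $\theta\theta$ block. The $\phi\phi$ block is $\gamma\nabla^2_\phi\mathcal L_L$. By the Schur complement criterion, the symmetric part of the Jacobian is negative definite for large $R$. ∎

For free diagonal Gaussian proposals and $K>L$, Lemma 2 gives $F>0$ whenever the posteriors are Gaussian and not all factorized. The Hessian condition is automatic there for $L=1$.

In model (4), the choice $\lambda=a\log v$ moves the fixed points to

$$v=\frac{\hat v}{1+(1+2a)F/D}\qquad(a\ge-1/2).$$

The non-centered choice $a=-1/2$ happens to be exact, while the loss is unbounded as $a\to\infty$. For $L=1$ and $\Lambda$ nearly diagonal, both variational gaps are arbitrarily small at every $v$, for every $a$. Hence no guarantee for PIWAE can be stated in terms of the gaps alone.

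## 4 Deep Generative Models

We now show that a nonzero force is also generic in deep models. A *network* is a feed-forward map with at least one hidden layer, tanh activations and an affine output layer, with all weights and biases trainable. We consider the following architectures.

- The prior is $z_j=\alpha_j(z_{<j})+\tau_j(z_{<j})\xi_j$ with $\xi\sim\rho$. Each $\alpha_j$ and $\log\tau_j$ is a fixed constant or its own output of a network that reads only earlier coordinates.
- The likelihood is Bernoulli or diagonal Gaussian. Its logits, or its means and log variances, are given by networks.
- The proposal is $q_\phi(z'|x)\,q_\phi(z''|z')$, where $z'$ and $z''$ partition the coordinates and $z''$ may be empty. Both factors are diagonal Gaussians whose means and log variances are given by networks.

Fix a coordinate $z_i$ of $z'$ and let $g_t$ shift it. Its prior mean is *learned* if $\alpha_i$ is a network output. This is the case in the model of Burda et al. (2016) with two stochastic layers.

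To define a generic base density, enumerate the balls with rational center and radius. Let $e_j\ge0$ be a nonzero smooth function supported in the $j$th ball, with $\|e_j\|_{C^j}\le\eta2^{-j}$, where $\eta>0$ is arbitrarily small. Put

$$\rho(\xi)\propto\mathcal N(\xi;0,I)\,e^{h(\xi)},\qquad h=\sum_j\omega_je_j, \tag{7}$$

with the $\omega_j$ independent and uniform on $[-1,1]$.

**Theorem 3.** *Fix any such architecture and any data. Train $\theta$ on $\mathcal L_\pi$ and $\phi$ on $\mathcal L_{\pi'}$, where $\pi\neq\pi'$ and $\pi_1<1$.*

*(a) If the prior mean of $z_i$ is learned, then with probability one there is no fixed point.*

*(b) Whether or not it is learned, fix any $\theta^\dagger$. With probability one, the force of $\mathcal L_\pi$ is nonzero at every $\phi$ that is stationary for $\mathcal L_{\pi'}(\theta^\dagger,\cdot)$.*

The proof is in Appendix B. It starts from a count. Shifting $z_i$ in both networks changes neither target, which removes one unknown from the fixed point equations. With a single target it also removes one equation. With two targets the system is overdetermined. The main work is to show that no hidden identity between the two bounds restores the count, even where the networks are degenerate.

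Part (b) supplies the hypothesis of Theorem 2 for deep networks, including those with a fixed prior.

Part (a) rules out convergence of stochastic gradient ascent. Suppose the step sizes $\eta_k>0$ are deterministic and bounded, $\sum\eta_k=\infty$, and the updates are unbiased with locally bounded variance. On the event that the iterates converge, the martingale strong law shows that the $\eta_k$-weighted average of the noise tends to zero. The limit would then be a fixed point, so this event has probability zero.

Some perturbation is needed in (a), since with an exactly Gaussian $\rho$ a collapsed model with exact inference can be a fixed point. The theorem is also qualitative. It gives no lower bound on the force, and it does not exclude that $p_\theta(x)$ converges while the parameters drift.

## 5 A Corrected Estimator

The generative update in (1) ignores the response of the proposal to a change in $\theta$. We can restore it with the implicit gradient used in Stackelberg games (e.g. Fiez et al., 2020). Let $\phi(\theta)$ be a smooth branch of nondegenerate maximizers of $\mathcal L_L(\theta,\cdot)$, and put $\mathcal B(\theta)=\mathcal L_K(\theta,\phi(\theta))$. Then

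$$\nabla\mathcal B=\nabla_\theta\mathcal L_K-\nabla^2_{\theta\phi}\mathcal L_L\,(\nabla^2_{\phi\phi}\mathcal L_L)^{-1}\nabla_\phi\mathcal L_K. \tag{8}$$

**Proposition 1.** *For $K\ge L$ we have $\mathcal L_L(\theta,\phi(\theta))\le\mathcal B(\theta)\le\mathcal L_\infty(\theta)$. The function $\mathcal B$ is unchanged by relabelling. In model (4), its only stationary point is $\hat v$.*

*Proof.* The inequalities follow from monotonicity in $K$. Relabelling replaces $\phi(\theta)$ by $\lambda(\theta)\cdot\phi(\theta)$, which leaves the law of the weights unchanged. In (4), nondegeneracy makes $\bar S_n$ constant along the branch, so $\mathcal L_\infty-\mathcal B$ is constant. ∎

Thus (8) keeps the loose target for the inference network while ascending a true lower bound. Its price is a linear solve. MIWAE and CIWAE need no correction, because each uses a single target.

## 6 Conclusions

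A single variational bound cancels a force that two bounds leave in place. This force can make PIWAE inconsistent where both of its bounds are exact, make additional particles harmful to the generative model, and remove every fixed point of a deep model. These results concern the limits of training, and do not contradict the finite-time gains reported by Rainforth et al. (2018). They show that tightness and signal-to-noise ratio alone cannot justify the use of separate targets.

## Appendix A: Proof of Theorem 1

We begin with a comparison of the functions $H_J$ that holds for any positive weights. Let $G(s)=\mathbb Ee^{-sw}$.

**Lemma 1.** *For $t>0$,*

$$\varrho_J(\log t)=Jt\int_0^\infty e^{-st}G^{J-1}ds,$$

$$H_J(\log t)=Jt^2\int_0^\infty se^{-st}G^{J-1}ds=Jt\int_0^\infty e^{-st}(sG^{J-1})'ds.$$

*If $K>L$, then $H_K/H_L$ is strictly increasing.*

*Proof.* Use $a^{-1}=\int e^{-sa}ds$ and $a^{-2}=\int se^{-sa}ds$ with $a=t+w_2+\dots+w_J$, and then integrate by parts. The ratio is $K/L$ times the mean of $G(s)^{K-L}$ under the density proportional to $se^{-st}G(s)^{L-1}$. The derivative of this mean in $t$ is $-\mathrm{Cov}(s,G(s)^{K-L})$. It is positive because $G$ is strictly decreasing. ∎

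**Lemma 2.** *Consider one data point with a Gaussian posterior of mean $m^*$, and $q=\mathcal N(m,S)$. Then $\nabla_m\mathcal L_J=0$ if and only if $m=m^*$. In that case $Q=f-f(m)$ is a quadratic form in $z-m$, and the dilation force is*

$$F_J=2\,\mathbb E[H_J(f)Q]=2\,\mathbb E\sum_{k\le J}\tilde w_k^2Q_k. \tag{9}$$

*If also $F_L=0$ and $q$ is not the posterior, then $F_K>0$ for every $K>L$.*

*Proof.* If $m=m^*$, then $f$ is even about $m$, and (2) gives $\nabla_m\mathcal L_J=0$.

Conversely, suppose this gradient vanishes. Let $\bar z$ be the mean of the density proportional to $qH_J(f)$. Since $\nabla f$ is affine, (2) gives $\nabla f(\bar z)=0$, so $f$ is even about $\bar z$. In the variable $u=z-\bar z$, this density has the form $r(u)e^{\beta\cdot u}$, with $r$ even and positive and $\beta=S^{-1}(m-\bar z)$. Its mean is zero, so

$$\int r(u)\,(\beta\cdot u)\sinh(\beta\cdot u)\,du=0.$$

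Hence $\beta=0$. It follows that $\nabla f(m)=0$, and so $m=m^*$.

For dilations, the velocity of the sample is $z$, and $z\cdot\nabla f=m\cdot\nabla f+2Q$. The first term contributes $m\cdot\nabla_m\mathcal L_J=0$ to (2), which proves (9).

Finally, let $\chi=H_K/H_L$. If $F_L=0$, then

$$F_K=2\,\mathbb E\big[H_L(f)\,Q\,\{\chi(f(m)+Q)-\chi(f(m))\}\big].$$

By Lemma 1, the integrand is positive wherever $Q\ne0$. ∎

**The fixed points.** By Lemma 2, stationarity in the means is equivalent to $m_n=m_n^*$. Write $z=m^*+(v\bar S)^{1/2}\epsilon$ with $\epsilon\sim\mathcal N(0,I)$. Then

$$\mathcal E=\epsilon^\top\bar S^{1/2}\Lambda\bar S^{1/2}\epsilon,\qquad Q=\tfrac12(|\epsilon|^2-\mathcal E),$$

and the $J$-particle bound for this data point is

$$\log p_v(x)+\tfrac12\log\det(\Lambda\bar S)+\mathbb E\log\frac1J\sum_ke^{Q_k}. \tag{10}$$

Let $\mathcal S$ be the set of stationary points of (10), for $J=L$, over positive diagonal $\bar S$. We have $\mathbb E\min_{k\le L}\mathcal E_k\ge\lambda_{\min}(\Lambda)\mu_L\operatorname{tr}\bar S$. Therefore (10) is at most a constant plus

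$$\tfrac12\log\det\bar S-\tfrac12\lambda_{\min}(\Lambda)\mu_L\operatorname{tr}\bar S.$$

Its maximum is thus attained, and $\mathcal S$ is nonempty.

Replacing $\bar S$ by $e^{2t}\bar S$ in (10) and differentiating gives a second formula for the force:

$$F_J=d-\kappa_J,\qquad\kappa_J=\mathbb E\sum_{k\le J}\tilde w_k\mathcal E_k. \tag{11}$$

Up to a constant, the joint density satisfies

$$\log p_v(x,z)=-\frac{D+d}2\log v-\frac{x^\top C^{-1}x+(z-m^*)^\top\Lambda(z-m^*)}{2v}.$$

By (2) and (11), it follows that $2v\,\partial_v\mathcal L_K=D(\hat v/v-1)-F$. This identifies the fixed points. Formula (5) follows from $\mathcal L_\infty(v)=-\frac D2(\log v+\hat v/v)+\text{const}$.

**Part (a).** Stationarity gives $F_L=0$. Since $\Lambda$ is not diagonal, $q$ is not the posterior, and Lemma 2 gives $F_K>0$. Formula (11) gives $F_K<d$.

For the limit mentioned after the theorem, write $\kappa_K=\mathbb E[\varrho_K(f)\mathcal E]$. The law of large numbers and Fatou's lemma give $\liminf\kappa_K\ge\mathbb E[w\mathcal E]/\mathbb Ew=d$. Hence $F_K\to0$.

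**Part (b).** We use the inequality of Carbery & Wright (2001). There is an absolute constant $C_0$ such that every nonzero polynomial $P$ of degree at most two in a Gaussian vector satisfies $\mathbb P(|P|\le t)\le C_0(t/\|P\|_2)^{1/2}$. In particular,

$$\sup_y\mathbb P(|Q-y|\le t)\le C_0\sqrt{t/\sigma}. \tag{12}$$

We have $\mathbb E[H_L(f)Q]=0$, $H_L\le L$ and $\mathbb EH_L(f)\ge1/L$. Together these give $|\mathbb EQ|\le L^2\sigma$, so $\|Q\|_2\le(1+K_0^2)\sigma$.

Let $J\le K_0$, and let $\tilde w_*$ be the largest normalized weight. By (9) and Cauchy–Schwarz,

$$\Big|\tfrac12F_J-\mathbb E\max_{k\le J}Q_k\Big|\le3\,\mathbb E\big[(1-\tilde w_*)\max_k|Q_k|\big]\le3\sqrt J\,\|Q\|_2\,\|1-\tilde w_*\|_2 .$$

By (12), outside an event of probability at most $C_0J^2\sigma^{-1/4}$, all the $Q_k$ are at least $\sqrt\sigma$ apart. In that case $1-\tilde w_*\le Je^{-\sqrt\sigma}$. The right side is therefore $o(\sigma)$ as $\sigma\to\infty$, at a rate depending only on $K_0$.

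If $\Pi$ is the distribution function of $Q$, then

$$\mathbb E\max_{k\le K+1}Q_k-\mathbb E\max_{k\le K}Q_k=\int\Pi^K(1-\Pi)\,dy.$$

On the interquartile interval the integrand is at least $4^{-K_0}$. By (12), that interval has length at least $\sigma/(2C_0^2)$. This proves (b).

**Part (c).** The entropy of $J$ normalized weights is at most $\log J$, so $\sum_k\tilde w_kQ_k\ge\max_kQ_k-\log J$. Consequently,

$$0\le\sum_k\tilde w_k\mathcal E_k-\min_k\mathcal E_k\le\max_k|\epsilon_k|^2-\min_k|\epsilon_k|^2+2\log J.$$

The standard maximal inequalities for chi-squared variables (Boucheron et al., 2013, Section 2.5) give

$$\mathbb E\max_k|\epsilon_k|^2\le d+2\sqrt{d\log J}+2\log J,\qquad \mathbb E\min_k|\epsilon_k|^2\ge d-2\sqrt{d\log J}.$$

Thus

$$0\le\kappa_J-\mathbb E\min_k\mathcal E_k\le4\sqrt{d\log J}+4\log J. \tag{13}$$

In the example, $\Lambda=I+d\,\mathbf 1\mathbf 1^\top$. Let $u_j=(\bar S_{jj}/\operatorname{tr}\bar S)^{1/2}$ and $A=d\operatorname{tr}\bar S$. Then

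$$\mathcal E=A(\zeta^2+Y/d),\qquad\zeta=\sum_ju_j\epsilon_j\sim\mathcal N(0,1),\qquad Y=\sum_ju_j^2\epsilon_j^2,$$

and $\mathbb E[Y|\zeta]\le1+\zeta^2$. Dropping $Y$ gives a lower bound on the minimum energy. Choosing the particle with the smallest $\zeta^2$ gives an upper bound:

$$A\mu_J\le\mathbb E\min_k\mathcal E_k\le A(\mu_J+2/d).$$

Since $\kappa_L=d$, we get $A\le d/\mu_L$. For $J\in\{L,K\}$, (13) now gives $\kappa_J=A\mu_J+r_J$ with

$$0\le r_J\le 4\sqrt{d\log K}+4\log K+2/\mu_L.$$

Eliminating $A$ gives $\kappa_K-d\mu_K/\mu_L=r_K-r_L\mu_K/\mu_L$. Since $\mu_K\le\mu_L$, part (c) follows from (11). ∎

## Appendix B: Proof of Theorem 3

Throughout, "analytic" means real analytic. We drop the normalizing constant of $\rho$, since it only adds a constant to the targets.

Write the prior map as $z=\Gamma_\theta(\xi)$ and work in the variable $\xi$. Let $\ell_n(\xi)=p_\theta(x_n|\Gamma_\theta(\xi))$, and let $q_n(\xi)$ be the density of $\Gamma_\theta^{-1}(z)$ under $q_\phi(z|x_n)$. The log weight is

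$$f_n=\log\rho+\nu_n,\qquad\nu_n=\log\ell_n-\log q_n.$$

The functions $\Gamma$, $\log\ell_n$ and $\log q_n$ are jointly analytic in $\xi$ and the parameters. Locally uniformly in the parameters, network outputs are bounded and their derivatives grow at most polynomially. Hence $\log\ell_n$ is bounded, $q_n$ has Gaussian decay, and all parameter derivatives of $\log\ell_n$ and $\log q_n$ have polynomial growth. These bounds justify the differentiations under the integral sign below. They also show that the targets are smooth in the parameters and in finitely many $\omega_j$, with derivatives jointly continuous in the parameters and $\omega$.

We first prove three lemmas.

**Lemma 3.** *(i) Almost surely, $h$ is analytic on no ball.*

*(ii) Let $\Xi(y,\omega)\in\mathbb R^{k+1}$ be defined on an open set of pairs $(y,\omega)$ with $y\in\mathbb R^k$. Suppose $\Xi$ and its first partial derivatives are continuous, and $\partial\Xi/\partial\omega_j=\int e_j\,\vartheta\,d\xi$ for a continuous vector function $\vartheta=\vartheta_{y,\omega}(\xi)$. Almost surely, $\Xi(\cdot,\omega)$ has no zero at which the components of $\vartheta$ are linearly independent.*

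*Proof.* (i) Given a rational ball, choose $e_j$ with compact support inside it, and fix the other coefficients. At most one value of $\omega_j$ makes $h$ analytic on the ball, since otherwise $e_j$ would be analytic there. Take the union over rational balls.

(ii) A nonzero continuous function has constant sign on some rational ball. So if the components of $\vartheta$ are independent, the vectors $\int e_j\vartheta$ span $\mathbb R^{k+1}$. Some set $I$ of $k+1$ indices then has $\partial\Xi/\partial\omega_I$ invertible.

Fix $I$. The event that such a zero exists is the projection of a $\sigma$-compact set, so it is measurable. For fixed coefficients outside $I$, the corresponding zeros $(y,\omega_I)$ lie in a $k$-dimensional $C^1$ manifold. Its projection to $\omega_I\in\mathbb R^{k+1}$ is null. Apply Fubini's theorem and take the union over $I$. ∎

The next lemma separates the contributions of different data points.

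**Lemma 4.** *Let $r:\mathbb R^d\to\mathbb R$ be continuous and analytic on no ball. Let $\nu_n$ be finitely many analytic functions whose pairwise differences are nonconstant. Let each $M_n(\xi,y)$ be a finite sum of products $a(\xi)b(y)$, with $a,b$ analytic and $b'$ integrable. If*

$$\sum_nM_n(\xi,r(\xi)+\nu_n(\xi))=0\quad\text{for all }\xi,$$

*then no $M_n$ depends on $y$.*

*Proof.* The analytic function $U(\xi,y)=\sum_nM_n(\xi,y+\nu_n(\xi))$ vanishes on the graph of $r$. If $\partial_yU$ were nonzero at a point of the graph, the implicit function theorem would make $r$ analytic nearby. So $\partial_yU$ vanishes on the graph too. By induction all $y$-derivatives do, and hence $U\equiv0$.

Taking the Fourier transform of $\partial_yU$ in $y$ gives

$$\sum_ne^{\mathrm i\zeta\nu_n(\xi)}\,\widehat{\partial_yM_n}(\xi,\zeta)=0. \tag{14}$$

As a function of $\xi$, the $n$th transform lies in a finite-dimensional space $V_n$ of analytic functions that does not depend on $\zeta$. Choose a basis of each $V_n$, multiply it by $e^{\mathrm i\zeta\nu_n}$, and form the Gram matrix of all these functions on the unit ball.

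The diagonal blocks are nonsingular and independent of $\zeta$. The other blocks tend to zero as $\zeta\to\infty$ by the Riemann–Lebesgue lemma, because a nonconstant analytic function maps Lebesgue measure to an absolutely continuous measure. The determinant is analytic in $\zeta$, so it is nonzero outside a discrete set.

Every term of (14) therefore vanishes for these $\zeta$, and by continuity for all $\zeta$. Thus $\partial_yM_n=0$. ∎

For a given data point, put

$$\varrho=\sum_J\pi_J\varrho_J,\qquad H=\sum_J\pi_JH_J,\qquad A(x)=\sum_{J\ge2}J\pi_Jx^{J-1}.$$

Define $\tilde\varrho,\tilde H,B$ in the same way from $\pi'$. Since $\pi_1<1$, both $A(1)$ and $A'(1)$ are positive.

**Lemma 5.** *The functions $\varrho'$ and $H-\pi_1$ are linearly independent. If $B$ is not a multiple of $A$, then almost surely, for all parameters and all data points, the three functions $\varrho'$, $H-\pi_1$ and $\tilde H-\pi_1'$ are linearly independent.*

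*Proof.* The function $\varrho'$ is positive and tends to zero at $+\infty$, whereas $H-\pi_1$ tends to $A(1)$. This proves the first claim.

Any relation among the three functions must therefore involve the third. By Lemma 1 and uniqueness of Laplace transforms, it gives constants $c_1,c_2$ with

$$P(G)+sG'P_1(G)=0,\qquad P=B+c_1A,\qquad P_1=B'+c_2A'.$$

Neither polynomial is zero, because $B$ is not a multiple of $A$ and both lack constant terms.

As $s\to0$, we have $G\to1$ and $sG'/(G-1)\to1$, since $0<\mathbb Ew<\infty$. Hence $P(1)=0$ and $P'(1)+P_1(1)=0$. These equations determine $c_1,c_2$ from $\pi,\pi'$ alone.

Choose an interval $(x_0,1)$ free of zeros of $PP_1$, and let $U$ be a primitive of $P_1/P$ on it. The relation says that $\log s+U(G(s))$ is constant for all small $s$.

Let $p$ be the dimension of $(\theta,\phi)$. For distinct positive rationals $s_1,\dots,s_{p+2}$, consider the equations

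$$\log s_j+U(G(s_j))-c=0$$

in the $p+1$ unknowns $(\theta,\phi,c)$, on the open set where all $G(s_j)>x_0$. In the notation of Lemma 3,

$$\vartheta_j=-U'(G(s_j))\,s_j\,q_n\,w\,e^{-s_jw}.$$

By Lemma 3(i), the continuous function $w$ is almost surely nonconstant for all parameters. Its range then contains an interval, so the $\vartheta_j$ are independent. By Lemma 3(ii) there is almost surely no solution. Take the union over rational tuples and data points. ∎

We now prove the theorem in four steps.

**Step 1: removing redundant parameters.** Enlarge the generative model by a parameter $t$ that adds $t$ to the $i$th coordinate of $\Gamma_\theta$ and leaves each $\ell_n(\xi)$ unchanged. Then $\partial_t\mathcal L_\pi$ at $t=0$ is minus the force.

In part (a), this shift is realized within the model. We add $t$ to the output bias of $\alpha_i$ and compensate in the first-layer biases of every network that reads $z_i$. So $\partial_t\mathcal L_\pi=0$ at any fixed point. Shifting both networks preserves both targets and maps fixed points to fixed points. We may therefore assume that $\theta$ lies in the analytic hypersurface

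$$\Theta_0=\{\theta:\Gamma_\theta(0)_i=0\}.$$

Consider three families of analytic functions of the parameters:

$$\mathcal F_0=\{\Gamma_\theta(\xi)_j,\ \log\ell_n(\xi)-\log\ell_n(0)\}_{\xi,j,n},$$

$$\mathcal F_1=\mathcal F_0\cup\Big\{\sum_n\log\ell_n(0)\Big\},\qquad\mathcal G=\{\log q_\phi(z|x_n)\}_{z,n}.$$

The targets depend on $\theta$ only through $\mathcal F_1$, and on $\phi$ only through $\mathcal G$. The rank of a family at a point is the dimension of the span of its differentials.

We cover $\Theta_0$ by countably many analytic submanifolds with two properties. On each, the restricted families $\mathcal F_0,\mathcal F_1$ have constant rank. Moreover, each relation $\ell_n\propto\ell_m$ holds everywhere or nowhere on it.

To construct the cover, note that on a connected chart both properties hold off the zero set of a nonzero analytic function $g$. We can take for $g$ a product of minors of maximal rank and of one witness for each relation that fails somewhere. The zero set of $g$ is contained in the countably many analytic hypersurfaces $\{\partial^\beta g=0,\ \nabla\partial^\beta g\neq0\}$. Induction on dimension completes the cover.

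If the two ranks differ on a piece, then at each of its points some tangent direction annihilates $\mathcal F_0$ but not $\sum_n\log\ell_n(0)$. The target $\mathcal L_\pi$ has nonzero derivative in that direction, so the piece contains no fixed point.

If both ranks equal $r$, use $r$ members of $\mathcal F_0$ as the first local coordinates. In a coordinate box, all of $\mathcal F_1$ depends only on these. Freezing the other coordinates gives a *slice* $\Theta'$.

Treat $\phi$ in the same way, using $\mathcal G$ and the relations $q_\phi(\cdot|x_n)=q_\phi(\cdot|x_m)$, to obtain slices $\Phi'$. We now have countably many pairs of slices with these properties.

- **(P1)** No nonzero tangent vector to $\Theta'$ annihilates $\mathcal F_0$, and none to $\Phi'$ annihilates $\mathcal G$.
- **(P2)** Each relation $\ell_n\propto\ell_m$ or $q_n=q_m$ holds either throughout the slices or nowhere on them.

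Every fixed point yields a zero, on some $\Theta'\times\Phi'$, of

$$\Xi=(\partial_t\mathcal L_\pi,\ \nabla_{\Theta'}\mathcal L_\pi,\ \nabla_{\Phi'}\mathcal L_{\pi'})\big|_{t=0}.$$

For part (b), use the same system with $\Theta'=\{\theta^\dagger\}$. In both cases $\Xi$ has one more component than there are unknowns. By Lemma 3(ii), it suffices to show that the components of its density $\vartheta$ are independent. We work on the almost sure events of Lemmas 3(i) and 5.

**Step 2: writing out a linear relation.** By (2),

$$\frac{\partial\mathcal L_\pi}{\partial\omega_j}=\frac1N\sum_n\int e_j\,q_n\,\varrho_n(f_n)\,d\xi,$$

where the subscript on $\varrho_n$ now denotes the data point. A linear relation among the components of $\vartheta$ is thus a tangent vector $\mathbf v$ in the variables $(t,\theta)$, together with a tangent vector $\mathbf u$ to $\Phi'$, such that

$$\sum_n\big\{\partial_{\mathbf v}[q_n\varrho_n(f_n)]+\partial_{\mathbf u}[q_n\tilde\varrho_n(f_n)]\big\}=0\quad\text{for all }\xi. \tag{15}$$

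We must show that $\mathbf v=0$ and $\mathbf u=0$. Put

$$a_n=\partial_{\mathbf v}\log\ell_n,\qquad b_n=\partial_{\mathbf v}\log q_n,\qquad c_n=\partial_{\mathbf u}\log q_n.$$

The scores $b_n$ and $c_n$ have mean zero under $q_n$.

Suppose $\nu_n-\nu_m$ is constant. Then $\log(q_n/q_m)$ is bounded. It is also a quadratic polynomial in $z'$, so $q_n=q_m$ and $\ell_n\propto\ell_m$. By (P2), both relations hold throughout the slices. The two summands of (15) are then identical, the scores agree, and $a_n-a_m$ is constant. We keep one representative of each such class, with multiplicity $k_n$.

Since $\partial_{\mathbf v}f_n=a_n-b_n$ and $\partial_{\mathbf u}f_n=-c_n$, equation (15) becomes $\sum_nk_nq_n(\xi)M_n(\xi,f_n(\xi))=0$, where

$$M_n(\xi,y)=a_n(\xi)\varrho_n'(y)+b_n(\xi)H_n(y)+c_n(\xi)\tilde H_n(y)+R_n(y).$$

Here $R_n=\partial_{\mathbf v}\varrho_n+\partial_{\mathbf u}\tilde\varrho_n$, with $y$ held fixed.

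Each of these four functions of $y$ is a constant plus an integrable signed mixture of translates of the logistic function and its derivative. They are therefore analytic, with integrable derivatives. Their limits at $-\infty$ are $0,\pi_1,\pi_1',0$ respectively.

Lemma 4, applied to $k_nq_nM_n$ with $r=\log\rho$, shows that each $M_n$ equals its limit at $-\infty$. Hence

$$a_n(\xi)\varrho_n'+b_n(\xi)(H_n-\pi_1)+c_n(\xi)(\tilde H_n-\pi_1')+R_n=0, \tag{16}$$

$$\sum_nk_nq_n\,(\pi_1b_n+\pi_1'c_n)=0. \tag{17}$$

**Step 3: the scores vanish.** Subtracting (16) at two values of $\xi$ eliminates $R_n$.

If $B$ is not a multiple of $A$, Lemma 5 shows that $a_n,b_n,c_n$ are constant. Since the scores have mean zero, $b_n=c_n=0$.

Otherwise $B=\beta A$, where $\beta\ne1$ because $\pi\ne\pi'$. Then $\tilde H_n-\pi_1'=\beta(H_n-\pi_1)$. The first claim of Lemma 5 shows that $a_n$ is constant and $b_n=-\beta c_n$. Since $\pi_1'-\beta\pi_1=1-\beta\neq0$, equation (17) gives

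$$\partial_{\mathbf u}\sum_{n=1}^Nq_\phi(z|x_n)=0. \tag{18}$$

Integrating out $z''$ leaves a vanishing sum of Gaussian densities multiplied by polynomials. Distinct Gaussian densities are linearly independent over the polynomials, and equal ones have equal scores by (P2). Thus $\partial_{\mathbf u}q_\phi(z'|x_n)=0$ for every $n$. Equation (18) then gives $\partial_{\mathbf u}q_\phi(z''|z')=0$. Again $b_n=c_n=0$.

**Step 4: the tangent vectors vanish.** Since all $c_n=0$, (P1) gives $\mathbf u=0$.

The shifted prior map $\Gamma$ is triangular and increasing in each diagonal variable. So the conditional distribution function of $\xi_j$ given $\xi_{<j}$ under $q_1$ equals that of $z_j$ given $z_{<j}$ under $q_\phi(\cdot|x_1)$, evaluated at $z=\Gamma(\xi)$. Differentiate this identity along $\mathbf v$. The first function has zero derivative because $b_1=0$. The conditional densities are positive, so induction on $j$ gives $\partial_{\mathbf v}\Gamma=0$.

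The coordinate $\Gamma_\theta(0)_i$ is constant on $\Theta'$, so the $t$-component of $\mathbf v$ is zero. The remaining component annihilates $\mathcal F_0$, because $\partial_{\mathbf v}\Gamma=0$ and every $a_n$ is constant. By (P1), $\mathbf v=0$.

The components of $\vartheta$ are therefore independent. Lemma 3(ii), applied to each of the countably many pairs of slices, proves both parts of the theorem. ∎
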